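\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Efficient Unbiased Post-Prediction Inference under Non-Monotone Missingness Is Equivalent to Simulating Quantum Circuits and Inverting Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scientific datasets often combine a few complete records with many records that lack different variables. Post-prediction inference uses an imputation model to draw information from the incomplete records while staying valid if the model is wrong. When the missingness patterns are not nested, existing methods can miss the semiparametric efficiency bound even if the model is right. We determine the computational cost of closing this gap, for means of bounded functions of discrete data missing completely at random, when the analyst holds the code of the model. Three statements are equivalent. First, a polynomial-time unbiased estimator approaches the bound for every correct model and all patterns. Second, such an estimator gains a fixed percentage over the complete-case mean whenever three single-variable samples offer a nearly maximal gain. Third, classical polynomial-time algorithms can approximately sample both the output of every quantum circuit and the preimages of a random output of every Boolean circuit. Approximating the bound itself is complete for quantum polynomial time. Allowing bias does not remove the barrier: if one-way permutations exist, there are models on which the complete-case mean is locally asymptotically minimax among polynomial-time estimators, although the bound is smaller by a polynomial factor. The hardness results are worst-case over models, and the ratio of incomplete to complete records grows as an arbitrarily small power of the sample size.
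\end{abstract}

\section{Introduction}

Large biomedical studies rarely measure everything on everyone. In the Genotype-Tissue Expression project, different donors contribute different sets of tissues (GTEx Consortium, 2020). A question about several tissues therefore meets a small group of donors who have all of them, and larger groups who each have some. Machine learning (ML) models can fill in the gaps, but their output cannot be trusted as if it had been measured.

Post-prediction inference uses the complete records to correct the predictions (Angelopoulos et al., 2023). Miao et al.\ (2023) set two goals for such a method. It should be valid for any ML model, and it should do no worse than the classical analysis of the complete records. They treat one incomplete sample, in which the outcome, the covariates, or both are predicted. They name limited knowledge and limited computation as the obstacles to reaching the semiparametric efficiency bound, and they leave richer missing-data structures for future work.

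With one incomplete sample and a correct model that we can sample from, averaging imputations reaches the bound. With several non-nested samples, the efficient influence function is defined through an operator equation. It has long been regarded as intractable, and recent methods replace it by approximations (Tsiatis, 2006; Xu, Testa, Lei and Roeder, 2025). This leaves a basic question. If the analyst is handed a perfect imputation model, with its code, can some valid and fast procedure extract the information in the incomplete records?

We show that the answer is no under standard complexity assumptions. For unbiased estimators we identify exactly what a positive answer would require. The result has two features.
\begin{itemize}
\item \underline{Exact characterization}: Efficient unbiased inference in polynomial time is possible if and only if classical computers can simulate quantum circuits and invert functions, in the senses of Conditions (C1) and (C2) below. A general efficient estimator would factor integers and break every one-way function.
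\item \underline{All or nothing}: Guaranteeing a one percent variance reduction in a simple three-sample design, whenever a huge reduction is available, is as hard as reaching the bound in every design.
\end{itemize}

We make three contributions. (i) We prove the equivalence just described (Theorem 1). (ii) We show that deciding whether the incomplete records are very informative or almost useless is complete for quantum polynomial time (Theorem 2). (iii) We extend the hardness to arbitrary estimators, with risk measured locally around the model (Theorem 3). Unless $\mathsf{BQP}=\mathsf{BPP}$, no polynomial-time estimator always cuts the risk by a factor of three when a polynomial factor is available. If one-way permutations exist, none always gains a fixed percentage. All hardness statements concern worst-case models and a growing ratio of incomplete to complete records.

Section 2 sets up the problem and reviews earlier work. Section 3 states the equivalence and builds the hard models. Section 4 relates the efficient influence function to quantum circuits, and Section 5 treats biased estimators. Section 6 draws consequences for existing methods, and Section 7 discusses limitations. Proofs are in the appendix.

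\section{Problem Formulation}

Let $W=(W_1,\dots,W_d)$ have law $P$, where each $W_j$ is a bit string of fixed length. The target is $\theta(P)=\E_P\psi(W)$ for a known $\psi$ with rational values in $[-1,1]$. We observe $n$ complete, or labeled, records from $P$. For each pattern $S$ in a family $\mathcal S$ of proper subsets of $\{1,\dots,d\}$, we also observe $N_S\ge1$ copies of $W_S=(W_j:j\in S)$. All records are independent. Write $\kappa_S=N_S/n$ and $\kappa_+=\sum_S\kappa_S$.

An \emph{imputation model} describes a law $P_0$, which may differ from $P$. For each $S\in\mathcal S\cup\{\emptyset\}$ it contains a Boolean circuit. Given $w_S$ and the first few missing bits, the circuit returns the $P_0$-conditional probability that the next missing bit is one, as a ratio of integers. On null events it may return any number in $[0,1]$. This is the interface of an autoregressive generative model. An \emph{instance} consists of these circuits, a circuit for $\psi$, and the sample sizes written in unary.

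An estimator $\wh\theta$ is a randomized algorithm that reads the instance and the data. It is \emph{unbiased} if $\E_P\wh\theta=\theta(P)$ for every instance and every $P$, however wrong the model is. This is our finite-sample form of assumption-lean validity. Some requirement of this kind is needed, since otherwise the estimator could ignore the data and approximate $\theta(P_0)$.

Unless stated otherwise, moments are taken under $P_0$. The classical estimator averages $\psi$ over the labeled records and has variance $\sigma^2/n$, where $\sigma^2=\Var\psi(W)$. Given functions $b_S$ of $W_S$, the augmented estimator
\begin{equation}\label{eq:aug}
\wh\theta_b=\frac1n\sum_{\text{labeled }i}\Big\{\psi(W^i)-\sum_Sb_S(W^i_S)\Big\}+\sum_S\frac1{N_S}\sum_{i\text{ with pattern }S}b_S(W^i_S)
\end{equation}
is unbiased. The smallest value of $n\Var\wh\theta_b$ is
\begin{equation}\label{eq:V}
V^*=\min_b\Big[\Var\Big\{\psi-\sum_Sb_S\Big\}+\sum_S\frac{\Var b_S}{\kappa_S}\Big]\le\sigma^2 .
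\end{equation}
This is the semiparametric efficiency bound (Robins et al., 1994; Berrett, 2024). Our proofs use only the formula \eqref{eq:V}.

\begin{remark}[Numerical conventions]
Running times are worst-case, so all outputs and probabilities have polynomially many bits. Rounding square roots and sampling with fair coins can then be made to contribute exponentially little to every error bound, and we ignore these errors. They do not affect the unbiasedness of \eqref{eq:aug}, because the same routine for $b_S$ is applied to both samples.
\end{remark}

\subsection{Example: the outcome mean with three cohorts}

All our hardness results use one design. Let $W=(Y,Z_1,Z_2,Z_3)$ with $Y\in\{-1,0,1\}$, and let $\psi=Y$. There are three unlabeled cohorts of size $N=\kappa n$, and cohort $k$ records only $Z_k$. Throughout, fix an integer $m\ge2$ and a number $\gamma\in(0,1)$. A \emph{three-cohort instance} has this form, with integer $\kappa$ and $n=\kappa^m$. It is \emph{favorable} if
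\[
\text{the model has length at most }\kappa^{\gamma},\qquad\sigma^2\ge\kappa^{-\gamma},\qquad V^*\le12/\kappa .
\]
The efficient estimator then improves on the classical one by a factor of at least $\kappa^{1-\gamma}/12$. Labeling all three cohorts in full would give a factor of $1+3\kappa$.

To see how such a gain arises, suppose that on the support of $P_0$,
\begin{equation}\label{eq:add}
Y=a(Z_1)+a(Z_2)+a(Z_3),\qquad\E a(Z_k)^2\le4 .
\end{equation}
Each cohort estimates one of the three terms, and $V^*\le12/\kappa$. The function $a$ can be very different from the prediction $\E(Y\mid Z_k)$. It solves a linear system with one equation for each point of the support. The model makes each equation easy to read, but there may be exponentially many of them. Section 3.3 makes this system carry out a quantum computation.

\subsection{Related work}

Efficiency theory for missing data goes back to Robins et al.\ (1994), and Tsiatis (2006) describes the successive approximations used for non-monotone patterns. Xu, Witten and Shojaie (2025) treat a single unlabeled sample. Berrett (2024) derives \eqref{eq:V} and attains it for smooth distributions of fixed dimension. Black-box imputation with general patterns is studied by Zhao and Cand\`es (2025), Chen et al.\ (2025), and Xu, Testa, Lei and Roeder (2025). The last paper gives conditions under which its approximation is efficient and bounds the gap otherwise.

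Known computational barriers have other sources. In Dagum and Luby (1993), conditional probabilities are hard to compute. In Berthet and Rigollet (2013), a hidden structure is hard to detect. In our hard instances the model is public and every conditional probability is easy.

Our proofs borrow several ideas. Harrow et al.\ (2009) encode quantum circuits in sparse linear systems. De Loera and Onn (2006) and Kyng and Zhang (2017) show that very restricted linear systems can encode general ones. Reflections built from transition probabilities come from Szegedy (2004), sketches with four-wise independent signs from Alon et al.\ (1999), and gate-by-gate sampling from Bravyi et al.\ (2022). Proposition 1 is a worst-case, mean-square relative of known links between inversion and probability estimation. For classical samplers, see Impagliazzo and Luby (1989) and Impagliazzo and Levin (1990). For quantum samplers, see Khurana and Tomer (2025), Cavalar et al.\ (2025), and Morimae et al.\ (2025). Our contribution is the two-way connection between these problems and statistical efficiency.

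\section{The complexity of assumption-lean efficient inference}

\subsection{Computational conditions}

For our purposes, the state of $\ell$ qubits is a real unit vector indexed by $\{0,1\}^\ell$, with basis vectors $|x\rangle$. A quantum circuit is a sequence of gates of three kinds. The gate $\mathsf X_j$ flips bit $j$. A \emph{sign gate} multiplies $|x\rangle$ by $(-1)^{e(x)}$, where $e$ is a product of one, two or three bits. We write $\mathsf Z_j$ for the case $e(x)=x_j$. The Hadamard gate is $\mathsf H_j=(\mathsf X_j+\mathsf Z_j)/\sqrt2$.

A circuit $C$ has amplitudes $\alpha_C=C|0\rangle$ and output distribution $\alpha_C(x)^2$. This gate set is universal (Appendix A.1). The classes $\mathsf{BQP}$ and $\mathsf{BPP}$ consist of the decision problems solvable with bounded error in quantum and in classical randomized polynomial time.

Each condition below asserts that a classical randomized algorithm exists, with time polynomial in its input length and $1/\eps$.
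\begin{itemize}
\item[(C1)] \emph{Quantum sampling.} Given a quantum circuit $C$ and $\eps$, it samples a law within total variation distance $\eps$ of $\alpha_C^2$.
\item[(C2)] \emph{Inversion.} Given a Boolean circuit $F$, $\eps$, and $y=F(r)$ for a uniform $r$, it returns $r'$ such that the law of $(y,r')$ is within total variation distance $\eps$ of that of $(y,r)$.
\item[(C3)] \emph{Amplitude computation.} Given $C$, $\eps$ and $x$, it returns $\wt\alpha(x)$, where $\sum_x\E\{\wt\alpha(x)-\alpha_C(x)\}^2\le\eps$.
\end{itemize}
Condition (C1) implies $\mathsf{BQP}=\mathsf{BPP}$, and hence fast factoring (Shor, 1997). Condition (C2) rules out one-way functions. These are polynomial-time functions that every polynomial-time algorithm inverts, at a random input, with only negligible probability.

\begin{proposition}
Condition (C3) holds if and only if (C1) and (C2) both hold.
\end{proposition}

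\subsection{Main result}

\begin{theorem}
The following statements are equivalent.
\begin{itemize}
\item[(a)] There are $\delta\in(0,1)$ and a polynomial-time unbiased estimator such that $n\Var_{P_0}\wh\theta\le(1-\delta)\sigma^2$ on every favorable three-cohort instance with $\kappa$ sufficiently large.
\item[(b)] There is an unbiased estimator that takes $\eps>0$ as a further input, runs in time polynomial in its input length and $1/\eps$, and satisfies $n\Var_{P_0}\wh\theta\le V^*+\eps$ on every instance, with any family of patterns.
\item[(c)] Conditions (C1) and (C2) both hold.
\end{itemize}
\end{theorem}

The estimator in (a) need not have the form \eqref{eq:aug}. It may inspect the code of the model, simulate from it, or train further models.

\begin{corollary}
Suppose that $\mathsf{BQP}\ne\mathsf{BPP}$, or that a one-way function exists. For every polynomial-time unbiased estimator and every $\delta>0$, there are favorable instances with arbitrarily large $\kappa$ on which $n\Var_{P_0}\wh\theta>(1-\delta)\sigma^2$. If some function is one-way against quantum algorithms, this also holds for estimators run on a quantum computer. On the other hand, (b) holds if $\mathsf P=\mathsf P^{\#\mathsf P}$.
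\end{corollary}

By the last sentence, an unconditional impossibility theorem would separate $\mathsf P$ from $\mathsf P^{\#\mathsf P}$. Proposition 1 is proved in Appendix A.3, and Theorem 1 and Corollary 1 in Appendix A.5.

\subsection{Example: a population that runs a circuit}

\paragraph{States as functions.}
Take a circuit on $\ell+\ell'$ qubits with basis $|x,z\rangle$. We call the $\ell$ bits of $x$ \emph{explicit} and the $\ell'$ bits of $z$ \emph{sketched}. Either group may be empty. Start the circuit from $\beta_0=2^{-\ell/2}\sum_x|x,0\rangle$.

Let $\Omega$ be the set of pairs $\omega=(x,q)$, where $q$ is a multilinear polynomial in $z$ over $\mathbb F_2$ of degree at most three, stored by its coefficients. Put $-\omega=(x,q+1)$. A function is \emph{odd} if $f(-\omega)=-f(\omega)$. Norms and inner products on $\Omega$ refer to the uniform distribution. A state $\beta$ is represented by the odd function
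\[
A_\beta(x,q)=2^{\ell/2}\sum_z\beta(x,z)(-1)^{q(z)} .
\]
In particular $\chi:=A_{\beta_0}=(-1)^{q(0)}$. Call $\beta$ \emph{balanced} if $\sum_z\beta(x,z)^2=2^{-\ell}$ for all $x$.

Each gate $G$ other than $\mathsf H_j$ defines an involution $\pi_G$ of $\Omega$. A sign gate adds $e(x,\cdot)$ to $q$. A flip of an explicit bit flips that bit of $x$. A flip of $z_j$ substitutes $z_j+1$ for $z_j$ in $q$. We translate the circuit into linear steps $L_1,\dots,L_T$ as follows.
\begin{itemize}
\item A gate $G\ne\mathsf H_j$ gives the \emph{move} $Lf=f\circ\pi_G$.
\item A gate $\mathsf H_j$ gives the \emph{sum} $Lf=f\circ\pi_{\mathsf X_j}+f\circ\pi_{\mathsf Z_j}$.
\item After every second sum we insert the \emph{halving} $Lf=f/2$.
\end{itemize}
Set $v_0=\chi$ and $v_t=L_tv_{t-1}$.

\paragraph{The population.}
Each $Z_k$ takes values in $\{\bot,+1,-1\}\cup(\{0,\dots,T\}\times\Omega)$, with negation $-\bot=\bot$ and $-(t,\omega)=(t,-\omega)$. Let $1/\eta\ge2$ be an integer and let $\mu=(1-\eta)/(T+1)$. Choose the source row of the table with probability $\eta$, and each layer $t\in\{0,\dots,T\}$ with probability $\mu$. Draw $s\in\{\pm1\}$ and $\omega\in\Omega$ uniformly. Assign the three entries to $Z_1,Z_2,Z_3$ in random order. This defines $P_0$.
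\begin{center}
\begin{tabular}{lll}
Row & Entries & $Y$\\\hline
source & $s,\ \bot,\ \bot$ & $s$\\
layer $0$ & $(0,\omega),\ -\chi(\omega),\ \bot$ & $0$\\
layer $t$, move & $(t,\omega),\ (t-1,-\pi_G\omega),\ \bot$ & $0$\\
layer $t$, sum & $(t,\omega),\ (t-1,-\pi_{\mathsf X_j}\omega),\ (t-1,-\pi_{\mathsf Z_j}\omega)$ & $0$\\
layer $t$, halving & $(t,\omega),\ (t,\omega),\ (t-1,-\omega)$ & $0$
\end{tabular}
\end{center}

\begin{lemma}
The construction has the following properties.
\begin{itemize}
\item[(i)] $\langle A_\beta,A_{\beta'}\rangle=\beta^{\rm T}\beta'$. If $\beta$ is balanced, then $\E A_\beta^4\le3$.
\item[(ii)] $v_t=c_tA_{\beta_t}$, where $\beta_t$ is the state after the gates translated so far and $c_t\in\{1,\sqrt2,2\}$. On odd functions, each $L_t$ is symmetric and $L_T\cdots L_{t+1}$ is $c_T/c_t$ times an orthogonal map. If the number of Hadamard gates is even, then $c_T=1$.
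\item[(iii)] $\E Y=0$, $\sigma^2=\eta$, and \eqref{eq:add} holds with $a(\bot)=0$, $a(\pm1)=\pm1$ and $a(t,\omega)=v_t(\omega)$.
\item[(iv)] The $P_0$-probability of any assignment to any subset of the bits of $W$ is computable in polynomial time.
\end{itemize}
Consequently the instance is favorable once $\kappa$ exceeds a fixed polynomial in the circuit size and $1/\eta$.
\end{lemma}

The next lemma says that any useful augmentation must contain the output of the circuit. For a function $f$ of $Z_k$, write $f_t=f(t,\cdot)$.

\begin{lemma}
Suppose $\E\{Y-\sum_kb_k(Z_k)\}^2\le(1-\delta)\eta$. Let $f(v)=\frac16\sum_k\{b_k(v)-b_k(-v)\}$ and $\rho=f(+1)$. Then
\[
\delta/2\le\rho\le2,\qquad\|f_T-\rho v_T\|\le3(T+1)\sqrt\eta .
\]
\end{lemma}

Both lemmas are proved in Appendix A.2.

\section{Relationship with the Efficient Influence Function}

We now go in the other direction, from an arbitrary instance to a quantum circuit. Let $\Pi_S$ be conditional expectation given $W_S$ in $L^2(P_0)$, and put
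\[
g=\Big(I+\sum_S\kappa_S\Pi_S\Big)^{-1}\psi,\qquad R_S=I-2\Pi_S .
\]
Up to centering and scaling, the efficient influence function is $g$ on complete records and $\Pi_Sg$ on pattern $S$. Each $R_S$ is a reflection, so it preserves the $L^2(P_0)$ norm.

\begin{proposition}
The minimum in \eqref{eq:V} is attained at $b_S^*=\kappa_S\Pi_Sg$, and $V^*=\E(\psi g)-(\E\psi)^2/(1+\kappa_+)$. Let $p=2/(2+\kappa_+)$. Draw $J$ with $\Pr(J=j)=p(1-p)^j$ for $j\ge0$, and independent patterns $S_1,S_2,\dots$ with probabilities $\kappa_S/\kappa_+$. Then $g$ is the mean of the random function
\begin{equation}\label{eq:word}
f=R_{S_J}\cdots R_{S_1}\psi .
\end{equation}
\end{proposition}

The proof is in Appendix A.4. Expanding \eqref{eq:word} into chains of imputations gives signed weights of total size $3^J$. A quantum circuit can instead apply the reflections one after another, which produces the amplitudes $\sqrt{P_0(w)}f(w)$. This leads to the estimator in Theorem 1(b).

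\begin{algo}[Efficient estimation under (C3)]\leavevmode
\begin{enumerate}
\item To evaluate $\wt b_S(w_S)$, draw the random product in \eqref{eq:word} and one imputation $W'\sim P_0(\cdot\mid w_S)$.
\item Use (C3) to approximate $\sqrt{P_0(W')}f(W')$, and divide by $\sqrt{P_0(W')}$ to obtain $\wt f(W')$. Return zero if $P_0(W')=0$ or if $J$ exceeds a fixed cutoff.
\item Let $\wt b_S(w_S)$ be the average of $M$ independent copies of $\kappa_S\wt f(W')$.
\item Report \eqref{eq:aug} with $\wt b_S$ in place of $b_S$, using fresh randomness for each evaluation.
\end{enumerate}
\end{algo}

The value $V^*$ involves only inner products of states, and a quantum computer can estimate those directly.

\begin{theorem}
A quantum algorithm approximates $V^*$ within $\eps$, with probability at least $2/3$, in time polynomial in the length of the instance and $1/\eps$. Moreover, fix $\delta\in(0,1/2)$. For three-cohort instances with $\sigma^2\ge\kappa^{-\gamma}$, distinguishing $V^*\le\delta\sigma^2$ from $V^*\ge(1-\delta)\sigma^2$ is complete for the promise version of $\mathsf{BQP}$.
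\end{theorem}

The proof is in Appendix A.6. A quantum computer can thus measure how much information the incomplete records hold. By Corollary 1, if quantum-secure one-way functions exist, it cannot always extract that information with an unbiased estimator.

\section{Extensions}

Exact unbiasedness constrains an estimator even on very rare datasets, and it excludes many estimators with tuned weights. We now drop it. Define the local risk
\[
\mathcal R(\wh\theta)=\sup_{P\in\mathcal N}\frac{n\,\E_P\{\wh\theta-\theta(P)\}^2}{\sigma^2},\qquad
\mathcal N=\{P:|P(w)-P_0(w)|\le n^{-1/4}P_0(w)\text{ for all }w\}.
\]
Here the model is almost exactly right at every point. The classical estimator has $\mathcal R\le1+n^{-1/4}$. On a favorable instance, $\wh\theta_{b^*}$ has $\mathcal R\le(1+n^{-1/4})V^*/\sigma^2\le24\kappa^{\gamma-1}$.

\begin{theorem}
The following statements cover all polynomial-time estimators, biased or not.
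\begin{itemize}
\item[(i)] If $\mathsf{BQP}\ne\mathsf{BPP}$, then for each estimator there are favorable instances with arbitrarily large $\kappa$ on which $\mathcal R>1/3$.
\item[(ii)] If there is a one-way function that permutes $\{0,1\}^k$ for every $k$, then there is a single sequence of favorable instances, with $\kappa\to\infty$, along which every estimator has $\liminf\mathcal R\ge1$.
\end{itemize}
\end{theorem}

The proof is in Appendix A.7. It runs the circuit backward to build a perturbation of $P_0$ that moves $\theta$ but changes the cohort distributions only on the last layer. Sketching gives this perturbation bounded fourth moments, so it can be truncated to a valid distribution.

\section{Comparison with Existing Estimators}

The methods of Zhao and Cand\`es (2025), Chen et al.\ (2025), and Xu, Testa, Lei and Roeder (2025) combine imputation-based corrections with tuned weights, in the spirit of Miao et al.\ (2023). Theorem 3 covers every polynomial-time implementation of these methods and of any refinement of them. Under the assumption of part (ii), a guarantee of no harm cannot be strengthened to a guarantee of a fixed share of the available gain.

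The efficiency theorem of Berrett (2024) fixes the distribution and the limiting sample-size ratios as $n$ grows. Our instances let both the record length and the ratios grow as small powers of $n$, so the two results are compatible.

\section{Discussion}

With three non-nested patterns, a perfect imputation model is not enough for efficient inference, under standard assumptions. For unbiased estimators, the remaining task is equivalent to quantum sampling together with function inversion. General efficiency guarantees for fast methods therefore need restrictions on the patterns, the sample-size ratios, or the dependence among variables.

The results have three limitations. The hard populations are artificial, and their outcome is nonzero with a probability that tends slowly to zero, so they do not show that any particular dataset is hard. We prove no hardness for bounded ratios $\kappa_S$. Finally, the equivalence is for exactly unbiased estimators. For arbitrary estimators we prove hardness, but we do not know whether small local risk forces both (C1) and (C2).

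\appendix
\section{Proofs}

\subsection{Standard facts about quantum circuits}

Reversible classical computation is exact in our gate set, since a Toffoli gate is a sign gate conjugated by a Hadamard gate. We use three further facts.
\begin{itemize}
\item[(F1)] Take a circuit of arbitrary one- and two-qubit gates with efficiently computable entries, and let $\alpha$ be its output state. In time polynomial in its size and $1/\eps$, one can find a circuit in our gate set with one more qubit, and a phase $\vartheta$, such that the new amplitudes satisfy $\|e^{i\vartheta}\{\alpha'(\cdot,0)+i\alpha'(\cdot,1)\}-\alpha\|_2\le\eps$ (Kitaev, 1997; Aharonov, 2003; Dawson and Nielsen, 2006). Thus (C1) and (C3) extend to such circuits.
\item[(F2)] If a Boolean circuit gives the next-bit probabilities of a law $D(\cdot\mid u)$, then a polynomial-size quantum circuit approximates, to inverse-polynomial accuracy, an orthogonal map sending $|u,0\rangle$ to $\sum_x\sqrt{D(x\mid u)}\,|u,x\rangle$. It applies one controlled rotation per bit and resets its work qubits (Grover and Rudolph, 2002).
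\item[(F3)] Given an input to a promise-$\mathsf{BQP}$ problem and an integer $k$, one can build in time polynomial in the input length and $k$ a circuit $U$ with an even number of Hadamard gates and $|\langle0|U|0\rangle-s^*|\le2^{-k}$. Here $s^*=1$ for yes-inputs and $s^*=-1$ for no-inputs. To do so, run an amplified decision circuit, apply $\mathsf Z$ to its rejection bit, and run the circuit backward.
\end{itemize}

\subsection{Proofs of Lemmas 1 and 2}

\emph{Lemma 1.} (i) Among any four distinct points $z$, a product of three affine functions equals one at a chosen point and zero at the others. Hence the signs $(-1)^{q(z)}$ are uniform and four-wise independent. Expanding the second and fourth moments for fixed $x$ gives both claims.

(ii) Substitution gives $A_\beta\circ\pi_G=A_{G\beta}$. A sum therefore sends $A_\beta$ to $\sqrt2A_{\mathsf H_j\beta}$, which yields the formula for $v_t$. Each $\pi_G$ is an involution commuting with negation, so a move is symmetric and orthogonal on odd functions. Also $\pi_{\mathsf X_j}\pi_{\mathsf Z_j}\omega=-\pi_{\mathsf Z_j}\pi_{\mathsf X_j}\omega$. The two terms of a sum thus anticommute on odd functions, and a sum is symmetric with square $2I$. The remaining claims follow.

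(iii) In each row of the table, the three values of $a$ add to $Y$ by the definition of $v_t$. Each entry in a layer is uniform on that layer, and $\|v_t\|\le2$.

(iv) Condition on the row, the ordering, and the at most three explicit bits used by the gate. The record is then an affine function over $\mathbb F_2$ of uniform bits. So $P_0$ is a mixture, with known rational weights, of $O(T+1)$ uniform laws on affine subspaces. Gaussian elimination gives the probability of a partial assignment under each. Ratios of these probabilities give the imputation model. \qed

\emph{Lemma 2.} The law $P_0$ is invariant under permutations of $(Z_1,Z_2,Z_3)$ and under negation of all four variables. Averaging over these symmetries and using convexity gives
\[
\E\Big\{Y-\sum_kf(Z_k)\Big\}^2\le\E\Big\{Y-\sum_kb_k(Z_k)\Big\}^2 .
\]
The function $f$ is odd, so $f(\bot)=0$. Define
\begin{equation}\label{eq:res}
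e_0=f_0-\rho\chi,\qquad e_t=f_t-L_tf_{t-1}\quad(1\le t\le T).
\end{equation}
On a row of layer $t$, the sum $\sum_kf(Z_k)$ equals $e_t(\omega)$, or $2e_t(\omega)$ for a halving. Hence
\begin{equation}\label{eq:energy}
\eta(1-\rho)^2+\mu\sum_t\|e_t\|^2\le\E\Big\{Y-\sum_kb_k(Z_k)\Big\}^2 .
\end{equation}
This gives $|1-\rho|\le\sqrt{1-\delta}\le1-\delta/2$. Next, $f_T-\rho v_T=\sum_tL_T\cdots L_{t+1}e_t$. By Lemma 1(ii), the Cauchy--Schwarz inequality and \eqref{eq:energy},
\begin{equation}\label{eq:prop}
\|f_T-\rho v_T\|\le2\sum_t\|e_t\|\le2\sqrt{(T+1)\eta/\mu}\le3(T+1)\sqrt\eta .
\end{equation}
\qed

\subsection{Proof of Proposition 1}

\paragraph{(C3) implies (C1).}
Run (C3) with error $\xi\le1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:l1}
\E\|\wt\alpha^2-\alpha^2\|_1\le2\sqrt\xi+\xi\le3\sqrt\xi .
\end{equation}
Following Bravyi et al.\ (2022), we maintain a sample from the distribution of the current state. A bit flip is applied to the sample, and a sign gate needs no action. A gate $\mathsf H_j$ leaves the joint law of the other bits unchanged. We therefore redraw bit $j$ with probabilities proportional to the two values of $\wt\alpha^2$ for the new state.

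For nonnegative vectors $p$ and $\wt p$,
\[
\big\|p-\|p\|_1\,\wt p/\|\wt p\|_1\big\|_1\le2\|p-\wt p\|_1 ,
\]
where $\wt p/\|\wt p\|_1$ may be any probability vector if $\wt p=0$. Sum this over the pairs of strings that differ in bit $j$. By \eqref{eq:l1}, each redraw adds at most $3\sqrt\xi$ to the total variation error. An inverse-polynomial $\xi$ gives (C1).

\paragraph{(C3) implies (C2).}
Prepare the state proportional to $\sum_{q,r}(-1)^{q(r)}|F(r),q,r\rangle$, where $q$ ranges over polynomials of degree at most three. Apply a Hadamard gate to each bit of the last register, and call its value $z$. The first register still has the law of $y=F(r)$. Given $y$, the density of $(q,z)$ relative to the uniform law is
\[
w(q,z)=\frac1{|F^{-1}(y)|}\Big\{\sum_{r\in F^{-1}(y)}(-1)^{q(r)+z\cdot r}\Big\}^2 .
\]
By four-wise independence, $w$ has mean one and variance at most two.

Given $y$, draw $M$ uniform candidates $(q_i,z_i)$. Select one with probability proportional to $\wt\alpha(y,q_i,z_i)^2$, or arbitrarily if all these vanish. Let $\wt w_i$ be these squares, scaled by the factor that turns $\alpha^2$ into $w$. For any set $B$, the selection probability of $B$ given the candidates and weights differs from $M^{-1}\sum_i\wt w_i1_B(q_i,z_i)$ by at most $|1-M^{-1}\sum_i\wt w_i|$. After averaging over $y$, the total variation error is therefore at most
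\[
\E\Big|1-M^{-1}\sum_iw_i\Big|+2\E|\wt w_1-w_1|\le\sqrt{2/M}+6\sqrt\xi .
\]
Now undo the Hadamard gates one at a time with the redrawing step above. This never changes $y$. The final triple is close in law to $(F(r),q,r)$, which proves (C2).

\paragraph{(C1) and (C2) imply (C3).}
Let $D$ be the law of $\ell$ output bits of a quantum circuit. We first build an approximation of $D$ whose probabilities can be evaluated. By (C1), some Boolean circuit maps uniform bits to a law within $\xi$ of $D$. Apply (C2) to its first $i-1$ outputs, and read off output $i$ at the returned preimage. On input $x_{<i}$ drawn from $D$, this produces a next bit whose joint law with $x_{<i}$ is within $3\xi$ of the correct one.

Average $M$ such runs, with their coins drawn in advance and then held fixed. This gives a Boolean circuit $\wt p_i$ with
\[
\E|\wt p_i(x_{<i})-D(x_i=1\mid x_{<i})|\le3\xi+M^{-1/2},
\]
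where the expectation is over the coins and $x\sim D$. Let $\wt D$ be the law with next-bit probabilities $\wt p_i$. Coupling bit by bit bounds its expected total variation distance from $D$ by $\ell(3\xi+M^{-1/2})$. Hence
\begin{equation}\label{eq:hell}
\E\big\|\wt D^{1/2}-D^{1/2}\big\|_2^2\le2\ell(3\xi+M^{-1/2}).
\end{equation}

Apply this to $D=\alpha^2$, where $\alpha=\alpha_C$. The unit vector $u=\wt D^{1/2}$ approximates $|\alpha|$, and it remains to find the signs. By (F2), $u$ can be prepared by a quantum circuit. With one control qubit we can then prepare
\[
\tfrac12|0\rangle\otimes(\alpha+u)+\tfrac12|1\rangle\otimes(\alpha-u).
\]
Its output law $D'$ satisfies
\[
D'(0,x)^{1/2}-D'(1,x)^{1/2}=\operatorname{sign}\{\alpha(x)\}\min\{|\alpha(x)|,u(x)\}.
\]
Build $\wt D'$ from $D'$ as before, and return $\wt\alpha(x)=\wt D'(0,x)^{1/2}-\wt D'(1,x)^{1/2}$. Then
\[
\|\wt\alpha-\alpha\|_2\le\sqrt2\,\big\|(\wt D')^{1/2}-(D')^{1/2}\big\|_2+\big\|u-|\alpha|\big\|_2 .
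\]
By \eqref{eq:hell}, polynomial choices of $M$ and $1/\xi$ give (C3). \qed

\subsection{Proof of Proposition 2}

The objective in \eqref{eq:V} is convex. Its stationarity conditions say that $\Pi_S(\psi-\sum_{S'}b_{S'})-b_S/\kappa_S$ is constant for each $S$. They hold at $b^*$, since $\psi-\sum_Sb^*_S=g$. The value there is
\[
\Var g+\sum_S\kappa_S\Var(\Pi_Sg)=\operatorname{Cov}(g,\psi),
\]
and $\E g=\E\psi/(1+\kappa_+)$. With $\bar R=\sum_S(\kappa_S/\kappa_+)R_S$, we have $I+\sum_S\kappa_S\Pi_S=p^{-1}\{I-(1-p)\bar R\}$. Since $\|\bar R\|\le1$, the inverse is $\sum_{j\ge0}p(1-p)^j\bar R^j$. \qed

\subsection{Proofs of Theorem 1 and Corollary 1}

By Proposition 1, we may replace (c) by (C3).

\paragraph{(b) implies (a).}
Take $\eps=1/\kappa$. On a favorable instance, $V^*+\eps\le13/\kappa\le\sigma^2/2$ for large $\kappa$.

\paragraph{(a) implies (C3).}
Given $C$ on $\ell$ qubits, use Section 3.3 with all qubits explicit. Prepend one Hadamard gate per qubit, which sends $\beta_0$ to $|0\rangle$. Then
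\[
v_T(x,0)=c_T2^{\ell/2}\alpha_C(x).
\]
We choose $\eta$ below, and then a polynomially large $\kappa$ for which (a) applies.

Under $P_0$ the estimator has mean zero. Define the sums of its first-order projections,
\[
G(w)=\sum_{\text{labeled }i}\E(\wh\theta\mid W^i=w),\qquad b_k(v)=\sum_{i\text{ in cohort }k}\E(\wh\theta\mid Z_k^i=v).
\]
For any $h$ with $\E h=0$, differentiate $\E_P\wh\theta=\E_PY$ along $P=(1+\tau h)P_0$ at $\tau=0$. Both sides are polynomials in $\tau$, and we obtain $\E[h\{G+\sum_kb_k(Z_k)\}]=\E(hY)$. All these functions have mean zero, so $Y=G+\sum_kb_k(Z_k)$ almost surely. Projections on different records are orthogonal, which gives $\E G^2\le n\Var\wh\theta\le(1-\delta)\eta$. Thus Lemma 2 applies to $b_1,b_2,b_3$.

The function $f$ of that lemma can be estimated by simulation. Given $v$, draw a dataset from $P_0$ and a uniform sign $s$. Replace a uniformly chosen unlabeled record by $sv$, and return $sN\wh\theta$. The mean of this output is $f(v)$. Its second moment, averaged over $v$ drawn from the law of $Z_1$, is $N^2\Var\wh\theta\le N^2$. That law gives mass at least $\mu/(3|\Omega|)$ to each $(T,\omega)$ and at least $\eta/6$ to $+1$. Averages of $M$ runs therefore satisfy
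\[
\E\|\wt f_T-f_T\|^2\le\frac{3N^2}{\mu M},\qquad\E(\wt\rho-\rho)^2\le\frac{6N^2}{\eta M}.
\]
Clip $\wt\rho$ to $[\delta/2,2]$, which does not increase its error. Return $\wt\alpha(x)=\wt f_T(x,0)/(\wt\rho\,c_T2^{\ell/2})$. The mean squared errors at $\omega$ and $-\omega$ are equal, so Lemma 2 gives
\[
\Big[\sum_x\E\{\wt\alpha(x)-\alpha_C(x)\}^2\Big]^{1/2}\le\frac2\delta\Bigg\{\sqrt{\frac{3N^2}{\mu M}}+3(T+1)\sqrt\eta+2\sqrt{\frac{6N^2}{\eta M}}\Bigg\}.
\]
Choose $1/\eta$, then $\kappa$, then $M$, each polynomially large. The right side is then at most $\sqrt\eps$.

\paragraph{(C3) implies (b).}
Represent $f\in L^2(P_0)$ by the vector $\sqrt{P_0}f$. By (F2), we can implement an orthogonal map $O_S$ with
\[
O_S|w_S,0\rangle=\sum_{w_{S^c}}\sqrt{P_0(w_{S^c}\mid w_S)}\,|w\rangle .
\]
Direct calculation shows that $O_S(I\otimes|0\rangle\langle0|)O_S^{\rm T}$ sends $\sqrt{P_0}f$ to $\sqrt{P_0}\,\Pi_Sf$. So $R_S$ is implemented by $O_S(I-2I\otimes|0\rangle\langle0|)O_S^{\rm T}$. With $O_\emptyset$ and one more rotation, prepare
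\begin{equation}\label{eq:Psi}
\Psi=\sum_w\sqrt{P_0(w)}\,|w\rangle\otimes\big\{\psi(w)|0\rangle+\sqrt{1-\psi(w)^2}\,|1\rangle\big\}.
\end{equation}
After the reflections in \eqref{eq:word}, the amplitude at $(w,0)$ is $\sqrt{P_0(w)}f(w)$.

Fix $\xi\in(0,1)$, and use the cutoff $p^{-1}\log(2/\xi)$ in Algorithm 1. It is exceeded with probability at most $\xi/2$, and $\|f\|\le1$ in $L^2(P_0)$. By (C3) and (F1), we can therefore arrange $\E\|\wt f-f\|^2\le\xi$ in polynomial time. In particular $\E\|\wt f\|^2\le4$. Splitting the error into bias and variance gives
\[
\E(\wt b_S-b^*_S)^2\le\kappa_S^2(\xi+4/M).
\]
The estimator is unbiased for every $P$, because the law of $\wt b_S$ depends only on its argument $w_S$. By independence across records,
\[
n\Var(\wh\theta_{\wt b}-\wh\theta_{b^*})\le(\kappa_+^2+\kappa_+)(\xi+4/M).
\]
Since $n\Var\wh\theta_{b^*}=V^*\le1$, polynomial choices of $M$ and $1/\xi$ give (b). \qed

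\paragraph{Corollary 1.}
Either hypothesis contradicts (c), and hence (a). The reductions from (a) to (C3) and from (C3) to (C2) only make independent runs of the estimator on classical inputs. A quantum estimator would therefore give a quantum inverter. Finally, an amplitude is a known power of $2^{-1/2}$ times a signed count of computational paths. It is computable with a $\#\mathsf P$ oracle, so $\mathsf P=\mathsf P^{\#\mathsf P}$ implies (C3). \qed

\subsection{Proof of Theorem 2}

For a product $R$ of reflections, \eqref{eq:Psi} gives $\E(\psi\,R\psi)=\frac12\Psi^{\rm T}\{R\otimes(I+\mathsf Z)\}\Psi$. For any implementable orthogonal $Q$, the Hadamard test prepares $\frac12|0\rangle(\Psi+Q\Psi)+\frac12|1\rangle(\Psi-Q\Psi)$ and yields a random sign with mean $\Psi^{\rm T}Q\Psi$. Averaging such signs over the random products \eqref{eq:word}, with a cutoff on $J$, estimates $\E(\psi g)$. Sampling from $P_0$ estimates $\E\psi$ and $\sigma^2$. Proposition 2 now gives the algorithm and membership in promise-$\mathsf{BQP}$.

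For hardness, take $U$ from (F3), with all qubits sketched. Then $\lambda:=\langle\chi,v_T\rangle=\langle0|U|0\rangle$ and $\|v_T-\chi\|^2=2(1-\lambda)$. Add a closing row with entries $(T,\omega),-\chi(\omega),\bot$ and $Y=0$. Give it and each layer probability $\mu=(1-\eta)/(T+2)$. The model remains computable and symmetric, with $\sigma^2=\eta$.

Set $1/\eta=\lceil16(T+2)^2/\delta^2\rceil$. Since $T$ is polynomial in the input length and $k$, we can choose $k$ with $2^{1-k}\le\delta\eta/2$. Choose $\kappa$ with $12/\kappa\le\delta\eta/2$ and $\kappa^{-\gamma}\le\eta$.

For a yes-input, use $b_1=b_2=b_3=a$. Only the closing row leaves a residual, so $V^*\le2(1-\lambda)+12/\kappa\le\delta\eta$.

For a no-input, center the minimizers in \eqref{eq:V} and define $f$ and $\rho$ as in Lemma 2. Put $e_{T+1}=f_T-\rho\chi$. As in \eqref{eq:energy},
\[
\eta(1-\rho)^2+\mu\sum_{t\le T+1}\|e_t\|^2\le V^*\le\eta .
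\]
Here $\lambda\le0$, so the first inequality in \eqref{eq:prop} gives
\[
\sqrt2|\rho|\le|\rho|\,\|v_T-\chi\|\le2\sum_{t\le T+1}\|e_t\|\le2\sqrt2(T+2)\sqrt\eta .
\]
Thus $|\rho|\le\delta/2$, and $V^*\ge(1-\delta/2)^2\eta\ge(1-\delta)\sigma^2$. \qed

\subsection{Proof of Theorem 3}

Use Section 3.3 with an even number of Hadamard gates. Let $\phi:\Omega\to\{\pm1\}$ be odd, and put $\phi_t=L_{t+1}\cdots L_T\phi$, with $\phi_T=\phi$. Assume that each $\phi_t$ equals $A_\beta/c_t$ for some balanced $\beta$. Then $\E\phi_t^2\le1$ and $\E\phi_t^4\le3$. Put
\[
\lambda=\langle\phi,v_T\rangle=\langle\phi_0,\chi\rangle\in[-1,1],\qquad\Delta=\sqrt{\eta/n}.
\]
Given $K\ge1$ and $\zeta\in(0,1]$, choose $1/\eta$ and then $\kappa$ polynomially large, so that the instance is favorable and
\begin{equation}\label{eq:par}
K\sqrt\eta/\mu\le\zeta,\qquad K/\sqrt{\eta n}\le n^{-1/4}\le1/2 .
\end{equation}

For $|u|,|\tau|\le K$, define a law $\mathcal E(u,\tau)$ of the whole dataset. Labeled records are drawn from $(1+uY/\sqrt{\eta n})P_0$. Unlabeled records are drawn from $\nu_\tau$, which is the law $\nu_0$ of $Z_1$ with the mass at each $(T,\omega)$ increased by $\tau\Delta\phi(\omega)/(3|\Omega|)$.

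One can sample $\nu_\tau$ from a pair $(\omega,b)$ with $\omega$ uniform and $b=\phi(\omega)$. Since $K\Delta\le\mu$, the law $\nu_0$ contains the uniform law on layer $T$ as a mixture component of weight $|\tau|\Delta/3$. Replace draws from this component by $(T,\operatorname{sign}(\tau)\,b\,\omega)$. If $b$ is instead an independent uniform sign, the same procedure samples $\nu_0$.

\begin{lemma}
For each $|\tau|\le K$, there is $P\in\mathcal N$ with $\theta(P)=\lambda\tau\Delta$ whose dataset law is within total variation distance $5\zeta$ of $\mathcal E(\lambda\tau,\tau)$.
\end{lemma}

\begin{proof}
A record determines its row. Let $h=\lambda Y/\eta$ on the source row. On layer $t$, let $h=\phi_t(\omega)/\mu$, or half of this for a halving. Then $h$ is odd and symmetric in the $Z_k$. For any odd $f$, with $\rho=f(+1)$ and $e_t$ as in \eqref{eq:res}, the following sum telescopes:
\[
\E\Big\{h\sum_kf(Z_k)\Big\}=\lambda\rho+\sum_{t=0}^T\langle\phi_t,e_t\rangle=\langle\phi,f_T\rangle .
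\]
For even $f$, the two ends of this identity both vanish. Hence the signed measure $(1+\tau\Delta h)P_0$ has all three $Z$-marginals equal to $\nu_\tau$.

Let $h'=\tau\Delta h\,1\{|\tau\Delta h|\le n^{-1/4}\}$ and $P=(1+h')P_0$. Since $h'$ is odd, $P$ is a probability law in $\mathcal N$. By \eqref{eq:par}, the source row is not truncated, so $\theta(P)=\lambda\tau\Delta$. Off the source row,
\[
\E\{(\tau\Delta h)^2;Y=0\}\le\zeta^2/n,\qquad\E\{(\tau\Delta h)^4;Y=0\}\le3\zeta^4/n^2 .
\]
The second bound gives $\E(\tau\Delta h-h')^2\le3\zeta^4n^{-3/2}$.

Write $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. This quantity is at most $\sum(p-q)^2/p$, is subadditive over independent records, and is at least the squared total variation distance. Since $P\ge P_0/2$, each labeled record contributes at most $2\zeta^2/n$. By Jensen's inequality, each unlabeled record contributes at most $6\zeta^4n^{-3/2}$. There are $3\kappa n\le3n^{3/2}$ of those, so the total is at most $2\zeta^2+18\zeta^4\le25\zeta^2$.
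\end{proof}

\paragraph{Part (i).}
Suppose $\mathcal R\le1/3$ on all favorable instances with large $\kappa$. Set $K=1$ and $\zeta=1/2000$. Take $U$ from (F3) with error at most $\zeta$, and sketch all qubits. Every state is then balanced, so we may use $\phi=\chi$. We have $|\lambda-s^*|\le\zeta$.

Let $Q$ be $\wh\theta/\Delta$ clipped to $[-1,1]$. For $s=\pm1$, let $r_s$ be the mean of $(Q-s)^2$ under $\mathcal E(s,1)$. Both laws can be sampled in classical polynomial time.

Under the law $P$ of Lemma 3 with $\tau=1$, we have $\E_P(Q-\lambda)^2\le1/3$. The bound on $H^2$ used above puts $\mathcal E(\lambda,1)$ within total variation distance $2\zeta$ of $\mathcal E(s^*,1)$. The loss is at most four, and changing its target from $\lambda$ to $s^*$ alters it by at most $4\zeta$. Therefore
\[
r_{s^*}\le1/3+4\zeta+4(5\zeta+2\zeta)<0.35 .
\]
Let $p_\pm$ be the probability mass functions of $\mathcal E(\pm1,1)$. They differ only in the labeled data. Pointwise minimization and Cauchy--Schwarz give
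\[
\frac{r_1+r_{-1}}2\ge\sum\frac{2p_+p_-}{p_++p_-}\ge\Big(\sum\sqrt{p_+p_-}\Big)^2=\Big(1-\eta+\eta\sqrt{1-\tfrac1{\eta n}}\Big)^{2n}.
\]
By \eqref{eq:par}, $\eta n\ge\sqrt n$, so the right side tends to $e^{-1}$. It exceeds $0.36$ for large $n$, and then $r_{-s^*}>0.37$. A constant number of simulations identifies the smaller of $r_1$ and $r_{-1}$ with high probability. This reveals $s^*$, so $\mathsf{BQP}=\mathsf{BPP}$.

\paragraph{Part (ii).}
Let $F$ be the one-way permutation of $\{0,1\}^k$, and use $k$ explicit qubits. On the sketched qubits, prepare $2^{-k/2}\sum_r|r,F(r),0\rangle$. Then, for $j=1,\dots,k$, apply the sign gate $(-1)^{x_jF(r)_j}$ and a Hadamard gate on $x_j$. This sets $x_j=F(r)_j$. The number of Hadamard gates is even. Since $F$ is a permutation, the explicit register is uniformly distributed at all times, so every $\beta_t$ is balanced. At the end,
\[
v_T(x,q)=(-1)^{q(F^{-1}(x),\,x,\,0)} .
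\]
Take $\phi=v_T$. By Lemma 1(ii), $\phi_t=A_{\beta_t}/c_t$ and $\lambda=1$. Take $K=k$ and $\zeta=k^{-3}$. These choices define the sequence of instances.

We use the theorem of Goldreich and Levin (1989) in the following form. Let $(x,\mathbf m)$ be efficiently samplable, where the bit vector $\mathbf m$ cannot be recovered from $x$ in polynomial time with non-negligible probability. Then, for a uniform vector $q$, the triple $(x,q,q\cdot\mathbf m\bmod2)$ is computationally indistinguishable from $(x,q,\text{a uniform bit})$.

Let $x=F(r)$, and let $\mathbf m$ list the monomials of degree at most three at $(r,F(r),0)$. This list contains $r$. So $(\omega,\phi(\omega))$ is indistinguishable from $\omega$ paired with an independent sign, and both pairs can be sampled in polynomial time. Replacing the unlabeled records one at a time shows that $\mathcal E(\tau,\tau)$ and $\mathcal E(\tau,0)$ are indistinguishable. This holds for any efficiently sampled $\tau$, even when $\tau$ is revealed.

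Draw $\tau$ from the density $K^{-1}\cos^2\{\pi\tau/(2K)\}$ on $[-K,K]$, whose Fisher information is $\pi^2/K^2$. Let $Q$ be $\wh\theta/\Delta$ clipped to $[-K,K]$. The loss $(Q-\tau)^2$ is efficiently computable and at most $4K^2$. Lemma 3 and indistinguishability give
\[
\mathcal R\ge\E_\tau\E_{\mathcal E(\tau,\tau)}(Q-\tau)^2-20K^2\zeta\ge\E_\tau\E_{\mathcal E(\tau,0)}(Q-\tau)^2-o(1).
\]
In $\mathcal E(\tau,0)$, only the labeled data depend on $\tau$, and their Fisher information is at most $(1-n^{-1/4})^{-1}$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the reciprocal of the sum of the mean data information and the prior information. Hence
\[
\mathcal R\ge\big\{(1-n^{-1/4})^{-1}+\pi^2/K^2\big\}^{-1}-o(1)\longrightarrow1 .
\]
\qed

\section*{References}
\small

Aharonov, D. (2003). A simple proof that Toffoli and Hadamard are quantum universal. arXiv:quant-ph/0301040.

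Alon, N., Matias, Y., and Szegedy, M. (1999). The space complexity of approximating the frequency moments. \emph{Journal of Computer and System Sciences}, 58:137--147.

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., and Zrnic, T. (2023). Prediction-powered inference. \emph{Science}, 382:669--674.

Berrett, T. B. (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. In \emph{COLT}.

Bravyi, S., Gosset, D., and Liu, Y. (2022). How to simulate quantum measurement without computing marginals. \emph{Physical Review Letters}, 128:220503.

Cavalar, B., Goldin, E., Gray, M., and Hall, P. (2025). A meta-complexity characterization of quantum cryptography. In \emph{EUROCRYPT}.

Chen, X., McCormick, T., Mukherjee, B., and Wu, Z. (2025). A unified framework for inference with general missingness patterns and machine learning imputation. arXiv:2508.15162.

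Dagum, P. and Luby, M. (1993). Approximating probabilistic inference in Bayesian belief networks is NP-hard. \emph{Artificial Intelligence}, 60:141--153.

Dawson, C. M. and Nielsen, M. A. (2006). The Solovay--Kitaev algorithm. \emph{Quantum Information and Computation}, 6:81--95.

De Loera, J. A. and Onn, S. (2006). All linear and integer programs are slim 3-way transportation programs. \emph{SIAM Journal on Optimization}, 17:806--821.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79.

Goldreich, O. and Levin, L. A. (1989). A hard-core predicate for all one-way functions. In \emph{STOC}.

Grover, L. and Rudolph, T. (2002). Creating superpositions that correspond to efficiently integrable probability distributions. arXiv:quant-ph/0208112.

GTEx Consortium (2020). The GTEx Consortium atlas of genetic regulatory effects across human tissues. \emph{Science}, 369:1318--1330.

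Harrow, A. W., Hassidim, A., and Lloyd, S. (2009). Quantum algorithm for linear systems of equations. \emph{Physical Review Letters}, 103:150502.

Impagliazzo, R. and Levin, L. A. (1990). No better ways to generate hard NP instances than picking uniformly at random. In \emph{FOCS}.

Impagliazzo, R. and Luby, M. (1989). One-way functions are essential for complexity based cryptography. In \emph{FOCS}.

Khurana, D. and Tomer, K. (2025). Founding quantum cryptography on quantum advantage, or, towards cryptography from \#P-hardness. In \emph{STOC}.

Kitaev, A. Y. (1997). Quantum computations: algorithms and error correction. \emph{Russian Mathematical Surveys}, 52:1191--1249.

Kyng, R. and Zhang, P. (2017). Hardness results for structured linear systems. arXiv:1705.02944.

Miao, J., Miao, X., Wu, Y., Zhao, J., and Lu, Q. (2023). Assumption-lean and data-adaptive post-prediction inference. arXiv:2311.14220.

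Morimae, T., Shirakawa, Y., and Yamakawa, T. (2025). Cryptographic characterization of quantum advantage. In \emph{STOC}.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association}, 89:846--866.

Shor, P. W. (1997). Polynomial-time algorithms for prime factorization and discrete logarithms on a quantum computer. \emph{SIAM Journal on Computing}, 26:1484--1509.

Szegedy, M. (2004). Quantum speed-up of Markov chain based algorithms. In \emph{FOCS}.

Tsiatis, A. A. (2006). \emph{Semiparametric Theory and Missing Data}. Springer.

Xu, Q., Testa, L., Lei, J., and Roeder, K. (2025). Towards efficient inference under nonmonotone missingness with general imputation. arXiv:2509.24158.

Xu, Z., Witten, D., and Shojaie, A. (2025). A unified framework for semiparametrically efficient semi-supervised learning. arXiv:2502.17741.

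Zhao, S. and Cand\`es, E. (2025). Imputation-powered inference. arXiv:2509.13778.

\end{document}
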